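# Optimal variable selection in semiparametric regression for longitudinal data with outcome-dependent visit times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in high-dimensional varying coefficient partially linear models when the visits are few and their times are informative. Visits follow a Cox process whose intensity lies between known positive bounds and depends in an unspecified way on the outcome trajectory and on latent variables. We assume that no covariate moves the intensity more than $\Lambda$ times as much as it moves the outcome. We also assume light tails, bounded total signal, mean-square Hölder trajectories, errors independent of the covariates, and a design condition that allows well-conditioned separable Gaussian or independent covariates. For fixed $\Lambda$, the minimax signal strengths for exact selection have the same order as under noninformative visits, and a polynomial-time procedure attains them. In the same model, the coefficients cannot be estimated uniformly at any polynomial rate. The selection threshold grows as a power of $\Lambda$ for coefficient functions, and as $\exp\{(c+o(1))(\log\Lambda)^2\}$, with $c$ explicit, for constant coefficients.

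**Keywords** Semiparametric regression model · Informative visit times · Variable selection · Minimax threshold

## 1 Introduction

In a longitudinal study, some covariate effects may change with time while others stay constant. The varying coefficient partially linear model describes this situation by

$$Y(t)=X(t)^T\theta(t)+Z(t)^T\beta+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

with $p$ unknown functions $\theta_k$, $q$ unknown constants $\beta_l$ and a centered error process $\epsilon$. Building on Fan and Li (2004) and Wang et al. (2008), Zhao and Xue (2012) studied a partial group SCAD estimator for Model (1), with results on selection consistency and root-$n$ normality. They described the visits by a counting process and treated it as noninformative. They remarked that their assumption on the visits is not the weakest possible, and they left diverging $p$ and $q$ as an open problem.

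Patients, however, tend to come when they are unwell. Visits of this kind can hide an effect completely from least squares (see Sect. 4). Existing remedies specify how the visits arise. Lin et al. (2004) and Sang et al. (2022) weight by an intensity fitted to the observed history. Sun et al. (2007), Liang et al. (2009) and Yang et al. (2026) use shared random effects. Xu et al. (2022) correct the bias for Gaussian responses and log-Gaussian Cox visits. Chen et al. (2015) and, for selection, Zhao et al. (2018) use pairwise likelihoods, which require the sampling probability to factor into an outcome part and a covariate part. When such assumptions are in doubt, the usual recourse is sensitivity analysis (Smith et al. 2022; Gao et al. 2026).

This paper asks how strong a signal must be for selection when no model for the visit intensity is available. We let the visits be conditionally Poisson with an unknown random intensity between $a$ and $b$. The influence of each covariate on the intensity may be up to $\Lambda$ times its effect on the outcome. This covers every intensity in that range which is a $\Lambda$-Lipschitz functional of the outcome trajectory, with arbitrary dependence on latent variables. The covariates are independent of the errors, and each is a linear function of the others plus an independent residual. Trajectories are mean-square Hölder of order $\alpha\le1/2$, and the $\theta_k$ have smoothness $r\ge1$. Full conditions are in the Appendix.

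We obtain three results. First, let $d=p+q\to\infty$ with $\log d=n^{o(1)}$ and $\log p\asymp\log q$. For fixed $\Lambda\ge3$, the minimax selection thresholds for $\|\theta_k\|$ and $|\beta_l|$ are, up to constants free of $\Lambda$,

$$\left(\frac{\Lambda^{1/\alpha}\sqrt{\log d}}{n}\right)^{\frac{2r}{4r+1}}\quad\text{and}\quad\exp\left\{\frac{(\log\Lambda)^2}{8\alpha\kappa}+O(\log\Lambda\log\log\Lambda)\right\}\sqrt{\frac{\log d}{n}},\tag{2}$$

where $\kappa=\log\{(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\}$. In $n$ and $d$ these are the orders for noninformative visits. Second, the coefficients cannot be estimated uniformly at any polynomial rate, even if the correct submodel is known. Third, selection of constant coefficients also loses every polynomial rate if an irrelevant covariate may act directly on the visits, or if the independence requirement on the design is dropped. To our knowledge, selection thresholds were not previously known for an unspecified outcome-dependent intensity.

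Several ideas come from earlier work. Li and Duan (1989) showed that a misspecified regression can recover the coefficients up to a multiplier, and Barber and Candès (2019) used the fact that sampling on the outcome preserves null variables. The difficulty here is that the visit process can make the multiplier vanish. Our main step is a score whose multiplier, now an operator, is bounded below for every admissible visit process. Polynomial approximation and its dual, moment matching, follow Lepski et al. (1999) and Wu and Yang (2019), and higher-order bias corrections appear in Robins et al. (2008). The decorrelation step is a variant of Cai et al. (2011). Quadratic statistics and mixture lower bounds are standard in nonparametric testing and selection (Ingster and Suslina 2003; Ingster and Stepanova 2014).

Section 2 gives the procedure and the theorems, and Sect. 3 the computations. Section 4 contains examples and Sect. 5 a discussion. All proofs are in the Appendix.

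## 2 Variable selection via corrected scores

Write $V=(X^T,Z^T)^T$, $\theta_{p+l}\equiv\beta_l$ and $\eta(t)=\sum_{k\le d}V_k(t)\theta_k(t)$, so that $Y=\eta+\epsilon$. The target is $S=\{k:\theta_k\ne0\}$. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

We observe $n$ independent and identically distributed subjects. Each has a latent variable $U$, independent of $V$, which determines $\epsilon$ and may contain any frailty processes. Given $(V,U)$, the visit times $t_1,t_2,\ldots$ form a Poisson process $N$ on $[0,1]$ with intensity

$$\zeta(t)=\zeta(t;V,U)\in[a,b],\qquad 0<a<b.$$

No continuity of $\zeta$ is assumed. We record $V(0)$ at entry. At visit $u$ we record $V(t_u)$ and $Y_u=Y(t_u)+e_u$, where the $e_u$ are i.i.d., centered and independent of everything else.

Let $V_{-k}$ be the covariate process without its $k$th coordinate. We measure and restrict the influence of that coordinate on the visits by

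$$\tau_k^2=E\int_0^1\mathrm{Var}\{\zeta(t)\mid V_{-k},U\}\,\mathrm dt,\qquad\tau_k\le\Lambda\|\theta_k\|.\tag{3}$$

Since $\tau_k\le(b-a)/2$, a covariate with $\|\theta_k\|\ge(b-a)/(2\Lambda)$ may act on the visits in any way.

Let $\Sigma=E\{V(t)V(t)^T\}$, assumed constant in $t$, and put $\Omega=\Sigma^{-1}$ and $R=\Omega V$. The process $F=R_kY$ has mean $\theta_k$, but sums over visits estimate the mean of $F\zeta$. We correct this within each subject.

A cell of level $j$ is a dyadic interval of length $2^{-j}$. Let $M_j$ be the operator that averages a function over each such cell. Put $\zeta_j=M_j\zeta$ and $A_j=M_j(F\zeta)$. For a fixed level $J$, define

$$QF=A_J/\zeta_J,\qquad HF=\zeta\,(\zeta_JF-A_J).$$

Whatever $\zeta$ is, $Q$ preserves step functions of level $J$, while $H$ annihilates them and detects variation within cells. Pairs of visits estimate $HF$ without bias.

The ratio $QF$ must be approximated. With $T_L$ the Chebyshev polynomial of degree $L\ge2$, let

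$$\chi_L(x)=\frac{T_L\{(a+b-2x)/(b-a)\}}{x\cosh(\kappa L)},\qquad\pi_L(x,y)=\frac1{xy}+\frac{\chi_L(x)-\chi_L(y)}{x-y}.$$

Because $\cosh\kappa=(a+b)/(b-a)$, the function $1/x-\chi_L(x)$ is a polynomial of degree $L-1$. Hence $\pi_L$ is a polynomial of total degree $L-2$. With $A_{-1}=0$ and $\zeta_{-1}=\zeta_0$, set

$$\tilde QF=\sum_{j=0}^J(A_j\zeta_{j-1}-A_{j-1}\zeta_j)\,\pi_{L_j}(\zeta_j,\zeta_{j-1}).\tag{4}$$

If $\pi_{L_j}(x,y)$ were replaced by $1/(xy)$, the sum would telescope to $QF$.

Let $\mathcal S_K$ be the space of piecewise polynomials of degree at most $\lfloor r\rfloor$ on $K\ge2^J$ equal dyadic cells, and let $P_K$ be the projection onto it. Section 3 gives a statistic $\hat Q+\hat H$ of one subject whose mean given $(V,U)$ is $P_K(\tilde Q+H)F$.

Divide the subjects into three nearly equal parts. Part 0 yields an estimate $\hat\omega_k$ of the $k$th row of $\Omega$. Let $\bar\xi_k^{(1)}$ and $\bar\xi_k^{(2)}$ be the averages of $\hat Q+\hat H$ over parts 1 and 2, for $F=(\hat\omega_k^TV)Y$. We select

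$$\hat S=\{k\le p:\langle\bar\xi_k^{(1)},\bar\xi_k^{(2)}\rangle>\lambda_1\}\cup\{k>p:|\langle\bar\xi_k^{(1)},1\rangle|>\lambda_2\}.\tag{5}$$

Let $\mathcal P(\Lambda,\rho_\theta,\rho_\beta)$ be the class of laws that satisfy Conditions C1–C4 in the Appendix, with $\|\theta_k\|\ge\rho_\theta$ for every nonzero $\theta_k$, $k\le p$, and $|\beta_l|\ge\rho_\beta$ for every nonzero $\beta_l$. Denote the first expression in (2) by $s_n$. Limits are taken as $n\to\infty$ with $\Lambda$ fixed, and the constants $c,C>0$ do not depend on $\Lambda$.

**Theorem 1** *Suppose that C5 holds and $\Lambda\ge3$, and choose the tuning parameters as in Sect. 3. There is a constant $C$ such that, if*

$$\rho_\theta\ge Cs_n\quad\text{and}\quad\rho_\beta\ge\exp\left\{\frac{(\log\Lambda)^2}{8\alpha\kappa}+C\log\Lambda\log\log\Lambda\right\}\sqrt{\frac{\log d}n},$$

*then $\sup_{P\in\mathcal P(\Lambda,\rho_\theta,\rho_\beta)}P(\hat S\ne S)\to0$.*

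The next theorem gives the matching lower bounds.

**Theorem 2** *Suppose that C5 holds and $\Lambda\ge3$. There are constants $c,C$ such that, if*

$$\rho_\theta\le cs_n\quad\text{or}\quad\rho_\beta\le\exp\left\{\frac{(\log\Lambda)^2}{8\alpha\kappa}-C\log\Lambda\log\log\Lambda\right\}\sqrt{\frac{\log d}n},$$

*then, with the infimum over all selectors,*

$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{P\in\mathcal P(\Lambda,\rho_\theta,\rho_\beta)}P(\tilde S\ne S)\ge\frac12.\tag{6}$$

*In the subclass with a nonrandom constant intensity, (6) holds if $\rho_\theta\le c(\sqrt{\log d}/n)^{2r/(4r+1)}$ or $\rho_\beta\le c\sqrt{(\log d)/n}$.*

Estimation behaves very differently, and so does selection outside our assumptions.

**Theorem 3** *Let $\Lambda>0$ be fixed and $q\ge2$. There is a sequence $\delta_n=\exp\{-(2+o(1))\sqrt{\alpha\kappa\log n}\}$ with the following properties.*

(i) *Over the laws satisfying C1–C4, $\liminf_n\inf_{\tilde\beta_1}\sup_PP(|\tilde\beta_1-\beta_1|\ge\delta_n/2)\ge1/2$. This holds even if it is known that $\beta_1\ge1/2$ and that all other coefficients vanish.*

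(ii) *If (3) is relaxed to $\tau_k\le\Lambda\|\theta_k\|+\tau_0$ for a fixed $\tau_0>0$, then (6) holds with $\rho_\beta=\delta_n$.*

(iii) *If the independence requirement in C2 is dropped, then (6) holds with $\rho_\beta=\delta_n$, even when $\Sigma$ is the identity.*

*Remark 1* Thus selection consistency survives informative visits at the usual rates, whereas root-$n$ estimation has no uniform counterpart. The reason is that selection only needs each coefficient up to a fixed relative error. Statistics of a fixed order achieve this.

*Remark 2* The classes increase with $\Lambda$. By a diagonal argument, one can let the value of $\Lambda$ used in the procedure grow slowly. This gives consistency for every fixed unknown $\Lambda$, at the cost of any prescribed factor tending to infinity in the thresholds.

## 3 Algorithm

For one subject, let $F_u=\{\hat\omega_k^TV(t_u)\}Y_u$ and $F_I=\sum_{t_u\in I}F_u$. Write $(x)_m=x(x-1)\cdots(x-m+1)$.

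Let $I$ be a cell of level $j\ge1$ and $I'$ the other half of its parent. Let $A_I,\zeta_I$ be the values of $A_j,\zeta_j$ on $I$. On $I$, the $j$th term of (4) equals

$$\tfrac12(A_I\zeta_{I'}-A_{I'}\zeta_I)\,\pi_{L_j}\{\zeta_I,(\zeta_I+\zeta_{I'})/2\}.$$

We obtain $\hat Q$ by expanding each term and substituting

$$A_I\zeta_I^m\zeta_{I'}^{m'}\ \longmapsto\ 2^{j(m+m'+1)}F_I\,(N(I)-1)_m\,(N(I'))_{m'},\tag{7}$$

and likewise with $I,I'$ exchanged. For $j=0$ the factors involving $I'$ are absent. We define $\hat H\in\mathcal S_K$ by

$$\langle\phi,\hat H\rangle=2^J\sum_{I\text{ of level }J}\ \sum_{u\ne u':\,t_u,t_{u'}\in I}\phi(t_u)(F_u-F_{u'}),\qquad\phi\in\mathcal S_K.\tag{8}$$

By antisymmetry, $\hat H$ is orthogonal to all step functions of level $J$, and $\hat Q$ is such a function. The procedure is as follows.

Step 1. From part 0, compute the average $\hat\Sigma$ of $V(0)V(0)^T$. Let $\hat\omega_k$ minimize $|\hat\Sigma\omega-\iota_k|_\infty$ subject to $|\omega|_1\le C_0$. Here $\iota_k$ is the $k$th unit vector and $C_0$ is the bound in C2.

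Step 2. Compute (7) and (8) for each subject in parts 1 and 2, and average within parts.

Step 3. Apply (5).

This requires $d$ linear programs and explicit sums. We treat $a,b,\alpha,r,C_0$ as known and take

$$J=\lceil\alpha^{-1}\log_2(C_1\Lambda)\rceil,\qquad L_j=2+\left\lceil\frac{\alpha(J-j)\log2+6\log J}{\kappa}\right\rceil.\tag{9}$$

Let $K$ be the smallest power of two with $K\ge\max(2^J,s_n^{-1/r})$, and put

$$v=(J+1)^2\max_{0\le j\le J}(C_2L_j2^j)^{L_j},\qquad\lambda_1=C_2s_n^2,\qquad\lambda_2=C_2\sqrt{v(\log d)/n}.\tag{10}$$

First $C_1$ and then $C_2$ are chosen sufficiently large, depending only on $a,b,\alpha,r,C_0$. Neither $J$ nor the $L_j$ depend on $n$.

## 4 Examples

The examples are analytical, and no simulation is reported.

*Example 1* Suppose that $\zeta=G(Y,U)$, where $\|G(y,U)-G(y',U)\|\le\Lambda\|y-y'\|$. One instance is

$$\zeta(t)=g\Big\{t,\,Y(t),\int_0^tY(s)\,\mathrm ds,\,U\Big\},$$

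where $g$ takes values in $[a,b]$ and is $\Lambda/2$-Lipschitz in each of its two middle arguments. The process $Y'=Y-R_k\theta_k/\Omega_{kk}$ is a function of $(V_{-k},U)$. Under C2 we have $ER_k(t)^2=\Omega_{kk}\ge1$, so

$$\tau_k^2\le E\|G(Y,U)-G(Y',U)\|^2\le\Lambda^2\|\theta_k\|^2.$$

Thus (3) holds. Since $U$ determines $\epsilon$, the intensity may depend on both $Y$ and $\epsilon$.

*Example 2* Let the covariates be independent random signs, constant in time. Let $\eta=\beta_1Z_1$ with $0<\beta_1\le\min\{1,\frac12\log(b/a)\}$, and let $\epsilon$ be constant in time with the standard logistic density $f$. Take $\zeta=\sqrt{ab}\,f(Y)/f(\epsilon)$. Since $|f'/f|\le1$, we have $\zeta\in[a,b]$, and (3) holds with $\Lambda=b$.

Given $V$, visits with $Y=y$ occur at rate $f(y-\eta)\zeta=\sqrt{ab}\,f(y)$, which is free of $\beta_1$. The expected least squares criterion of Zhao and Xue (2012) is therefore minimized by setting every coefficient to zero.

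Statistics of higher order can be blinded in the same way.

**Proposition 1** *Let $L\ge1$ and $\Lambda\ge16(b-a)(L+1)^2\mathrm e^{\kappa L}$. There are two laws satisfying C1–C4, one with $S=\emptyset$ and one with $\beta_1=\{16(L+1)^2\mathrm e^{\kappa L}\}^{-1}$, with the following property. For $1\le m\le L$, every integrable sum, over a subject's $m$-tuples of distinct visits, of a function of their times, their responses and $V$ has the same expectation under both laws.*

Our score uses tuples of at most $L_0\sim\kappa^{-1}\log\Lambda$ visits. By Proposition 1, this order is asymptotically the smallest possible for such a score as $\Lambda\to\infty$.

## 5 Conclusion and discussion

Under C1–C5, informative visits change only the constants in the selection thresholds, although they rule out uniform estimation at polynomial rates. The two kinds of coefficient pay different prices. The hardest coefficient functions oscillate quickly, and pairs of nearby visits reveal them. A constant effect can be hidden until many visits fall in one short interval, which explains the factor $\exp\{(\log\Lambda)^2/(8\alpha\kappa)\}$.

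This factor can be very large, so the results do not promise good performance in small samples under strong dependence. The conditional Poisson assumption also excludes feedback from earlier visits or from their measurement errors. Such feedback, errors that depend on the covariates, and data-driven tuning remain open here.

## Appendix: Proof of Theorems

Fix $\alpha\in(0,1/2]$, $r\ge1$ and $C_0\ge10$. All processes are jointly measurable. Constants $c,C$ depend only on $a,b,\alpha,r,C_0$, while $C_\Lambda$ may also depend on $\Lambda$. Write $\|W\|_{L_\ell}=(E|W|^\ell)^{1/\ell}$.

C1 For $k\le p$, $\theta_k$ lies in the Hölder ball of order $r$ and radius $C_0$. Moreover, $\sum_{k\le d}\|\theta_k\|\le C_0$.

C2 For all $t$, $EV(t)=0$ and $E\{V(t)V(t)^T\}=\Sigma$. The matrix $\Sigma$ has unit diagonal, and the rows of $\Omega=\Sigma^{-1}$ have $\ell_1$ norm at most $C_0$. For each $k$, the process $R_k$ is independent of the process $V_{-k}$.

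C3 The $L_\ell$ norms of $V_k(t)$, $\eta(t)$, $\epsilon(t)$ and $e_u$ are at most $C_0\ell$ for all $\ell\ge1$. Each of $\|V_k(t)-V_k(s)\|_{L_4}$, $\|\eta(t)-\eta(s)\|_{L_4}$ and $\|\epsilon(t)-\epsilon(s)\|_{L_2}$ is at most $C_0|t-s|^\alpha$.

C4 The data are generated as in Sect. 2, and (3) holds for every $k$.

C5 $d\to\infty$, $\log d=n^{o(1)}$ and $\min(p,q)\ge d^{1/C_0}$.

The independence in C2 holds if the coordinate processes are independent. It also holds if $V$ is Gaussian with $\mathrm{Cov}\{V(s),V(t)\}$ a scalar multiple of $\Sigma$. Ornstein–Uhlenbeck errors, as in the simulations of Zhao and Xue (2012), satisfy C3 with $\alpha=1/2$.

We use two published tools. The first is the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). For a Poisson process $N$ with intensity measure $\mu$,

$$E\sum_{x_1,\ldots,x_m\in N\text{ distinct}}f(x_1,\ldots,x_m;N)=\int Ef\Big(x_1,\ldots,x_m;N+\sum_u\delta_{x_u}\Big)\,\mathrm d\mu^m.$$

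Applied given $(V,U)$, it shows that $\hat Q$ and $\hat H$ have conditional means $\tilde QF$ and $P_KHF$.

The second is Proposition 3.1 of Giné et al. (2000). For centered i.i.d. vectors $\xi_i$ in a Euclidean space, with $\sigma^2=\sup_{|\phi|=1}E\langle\phi,\xi_1\rangle^2$, it gives, for $\ell\ge1$,

$$\Big\|\sum_{i\le n}\xi_i\Big\|_{L_\ell}\le C\Big\{\sqrt{nE|\xi_1|^2}+\sigma\sqrt{n\ell}+\ell\,\big\|\max_i|\xi_i|\big\|_{L_\ell}\Big\}.\tag{11}$$

**Lemma 1** *Let $\psi_k=E\{(\tilde Q+H)(R_kY)\}$. Under C1–C4, if $C_1$ is large enough, then*

$$\|\psi_k\|\le C\|\theta_k\|,\qquad\|P_K\psi_k\|\ge c\|\theta_k\|-CK^{-r},\qquad|\langle\psi_{p+l},1\rangle-\beta_l|\le|\beta_l|/2.$$

*Proof* The constants in this proof do not depend on $C_1$. Write $\tilde Q=Q+\sum_jD_j$, where $D_j$ is the $j$th term of (4) with $\pi_{L_j}(x,y)$ replaced by $\pi_{L_j}(x,y)-1/(xy)$. This difference is a divided difference of $\chi_{L_j}$. On $[-1,1]$ we have $|T_L'|\le L^2$ and $|T_L''|\le L^4$. Hence the difference and its gradient are bounded on $[a,b]^2$ by $C\gamma_j$, where, by (9),

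$$\gamma_j=L_j^4\mathrm e^{-\kappa L_j}\le CJ^{-2}2^{-\alpha(J-j)}.\tag{12}$$

Let $F=R_kY$ and $\zeta'=E(\zeta\mid V_{-k},U)\in[a,b]$. Primes will mark operators built from $\zeta'$. The process $R_k$ is centered and independent of $(V_{-k},U)$, and $Y-R_k\theta_k/\Omega_{kk}$ is a function of $(V_{-k},U)$. Therefore $E(F\mid V_{-k},U)=\theta_k$, and

$$E\{(\tilde Q'+H')F\}=B\theta_k+\sum_jED_j'\theta_k,\qquad B=E(Q'+H'),\qquad\|D_j'\theta_k\|\le C\gamma_j\|\theta_k\|.\tag{13}$$

We next bound the effect of replacing $\zeta'$ by $\zeta$. Put $f_j=F-M_jF$ for $j\ge0$, and set $f_{-1}=F$ and $M_{-1}=M_0$. Conditions C2 and C3, with the independence of $R_k$ and $\epsilon$, give $\|F(t)-F(s)\|_{L_2}\le C|t-s|^\alpha$. Thus $\sup_t\|f_j(t)\|_{L_2}\le C2^{-\alpha j}$. Let $\Delta=|\zeta-\zeta'|$ and

$$W_j=(|f_j|+M_j|f_j|)(\Delta+M_j\Delta)+M_j(|f_j|\Delta).$$

The function $\bar\Delta(t)=\|\Delta(t)\|_{L_2}$ has norm $\tau_k$. By the Cauchy–Schwarz inequality, $EW_j\le C2^{-\alpha j}(\bar\Delta+M_j\bar\Delta)$ pointwise. Hence $\|EW_j\|\le C2^{-\alpha j}\tau_k$.

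The operators $Q-Q'$, $H$ and $H'$ annihilate step functions of level $J$. For $j\ge1$, $D_j$ and $D_j'$ annihilate those of level $j-1$. We may therefore replace $F$ by $f_J$ or $f_{j-1}$, respectively. Changing one occurrence of $\zeta$ at a time, and using $M_j|f|\le2M_{j-1}|f|$, we get

$$|(Q+H-Q'-H')F|\le CW_J,\qquad|(D_j-D_j')F|\le C\gamma_jW_{j-1}.$$

Together with (3), (9), (12) and (13), this yields

$$\|\psi_k-B\theta_k\|\le C\Big\{\Lambda2^{-\alpha J}+\sum_j\gamma_j(1+\Lambda2^{-\alpha j})\Big\}\|\theta_k\|\le C(C_1^{-1}+J^{-1})\|\theta_k\|.\tag{14}$$

The last factor can be made arbitrarily small by increasing $C_1$.

It remains to study $B$. Its norm is at most $C$, and $B1=1$. Take $\phi\in\mathcal S_K$, and put $\phi^\perp=\phi-M_J\phi\in\mathcal S_K$ and $x=\|P_KB\phi\|$. The function $Q'\phi$ is a step function of level $J$, and $H'\phi$ is orthogonal to all such functions. Summing over cells of level $J$,

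$$x\|\phi^\perp\|\ge\langle\phi^\perp,B\phi\rangle=2^{J-1}\sum_IE\iint_{I\times I}\{\phi(t)-\phi(s)\}^2\zeta'(t)\zeta'(s)\,\mathrm dt\,\mathrm ds\ge a^2\|\phi^\perp\|^2.$$

Also $M_JB\phi=M_J\phi+EQ'\phi^\perp$, so $\|M_J\phi\|\le x+(b/a)\|\phi^\perp\|$. It follows that $\|\phi\|\le(1+a^{-2}+ba^{-3})x$.

Apply this with $\phi=P_K\theta_k$, noting that $\|\theta_k-P_K\theta_k\|\le CK^{-r}$ by Taylor's theorem. All three claims now follow from (14). □

**Lemma 2** *Assume C3 and C4, and fix $\hat\omega_k$ with $|\hat\omega_k|_1\le C_0$. If $C_2$ is large enough, then for $\phi\in\mathcal S_K$ and $\ell\ge1$,*

$$E\|\hat Q\|^2\le v,\qquad E\langle\phi,\hat H\rangle^2\le C2^J\|\phi\|^2,\qquad\big\|\,\|\hat Q\|+\|\hat H\|\,\big\|_{L_\ell}\le C_\Lambda\sqrt K\,\ell^{C_\Lambda}.$$

*Proof* By C3, the variable $\{\hat\omega_k^TV(t)\}\{Y(t)+e_1\}$ has $L_\ell$ norm at most $C\ell^2$ for every $t$. A Poisson variable $N_0$ with mean $\mu\le b$ satisfies

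$$E\{(N_0)_m^2(N_0+1)\}\le\mu^mE(N_0+m+1)^{m+1}\le\mu^m\{C(m+1)\}^{m+1}.$$

Use $F_I^2\le N(I)\sum_{t_u\in I}F_u^2$, the Mecke equation and the conditional independence of the cells. Since each cell has mean count at most $b2^{-j}$ and $m+m'+1\le L_j$, the statistic in (7) has second moment at most $(CL_j2^j)^{L_j}$. By the Chebyshev recurrence, the absolute coefficients of the $j$th term of (4) sum to at most $C^{L_j}$. Minkowski's inequality gives the first claim.

For the second, let $G_I=2^J\sum|\phi(t_u)|(|F_u|+|F_{u'}|)$, summed over pairs of distinct visits in a cell $I$ of level $J$. The $G_I$ are independent given $(V,U)$, so

$$E\langle\phi,\hat H\rangle^2\le E\Big\{\sum_IE(G_I\mid V,U)\Big\}^2+\sum_IEG_I^2.$$

The Mecke equation and the Cauchy–Schwarz inequality bound the first term by $C\|\phi\|^2$. They also give

$$EG_I^2\le2\cdot4^JE\Big\{N(I)^2\sum\phi(t_u)^2(F_u^2+F_{u'}^2)\Big\}\le C2^J\int_I\phi^2.$$

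Finally, with $N_*=N([0,1])$, we have $\|\hat Q\|+\|\hat H\|\le C_\Lambda\sqrt K\,N_*^{L_0}\sum_u|F_u|$. Bound $(\sum_u|F_u|)^\ell$ by $N_*^{\ell}\sum_u|F_u|^\ell$ and apply the Mecke equation once more. □

*Proof of Theorem 1* Suppose that $\xi$ has $L_\ell$ norm at most $C_\Lambda\sqrt K\ell^{C_\Lambda}$ for all $\ell$, and let $\bar\xi$ be its average over one part of the sample. Apply (11) with $\ell=3\log d$, bounding the maximum in $L_{\ell+\log n}$. By C5, its last term divided by $n$ is $\sqrt K\,n^{-1+o(1)}=o(n^{-1/2})$, because $K=O(n^{2/5})$. Markov's inequality then gives, with probability at least $1-d^{-3}$,

$$|\bar\xi-E\xi|\le C\sqrt{E|\xi|^2/n}+C\sigma\sqrt{(\log d)/n}+o(n^{-1/2}).\tag{15}$$

We use (15) $O(d^2)$ times. All bounds below therefore hold together with probability $1-O(1/d)$, uniformly over the class.

Put $w_n=\sqrt{(\log d)/n}$, and note that $w_n=o(s_n)$. By (15), every entry of $\hat\Sigma-\Sigma$ is at most $Cw_n$ in absolute value. The $k$th row of $\Omega$ is feasible in Step 1, so $|\Sigma\hat\omega_k-\iota_k|_\infty\le Cw_n$.

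Condition on part 0. Since $V=\Sigma R$, the mean of $\bar\xi_k^{(1)}$ and $\bar\xi_k^{(2)}$ is $g_k=\sum_j(\Sigma\hat\omega_k)_jP_K\psi_j$. Lemma 1 and C1 give

$$\|g_k-P_K\psi_k\|\le Cw_n\sum_j\|\theta_j\|\le Cw_n.\tag{16}$$

Consider first $k=p+l$. As $\langle\hat H,1\rangle=0$, Lemmas 1 and 2 with (15) and (16) give

$$|\langle\bar\xi_k^{(1)},1\rangle-\beta_l|\le|\beta_l|/2+\lambda_2.$$

So $Z_l$ is excluded if $\beta_l=0$ and included if $|\beta_l|>4\lambda_2$. By (9), (10) and $j(J-j)\le J^2/4$,

$$\log v\le\frac{\alpha(J\log2)^2}{4\kappa}+CJ\log J\le\frac{(\log\Lambda)^2}{4\alpha\kappa}+C\log\Lambda\log\log\Lambda.$$

The assumption on $\rho_\beta$ therefore ensures $\rho_\beta>4\lambda_2$.

Now let $k\le p$. For $i=1,2$, write $\bar\xi_k^{(i)}=g_k+\Delta_i^Q+\Delta_i^H$, separating the centered averages of $\hat Q$ and $\hat H$. These lie in orthogonal subspaces. Lemma 2 gives $E\|\hat H\|^2\le C2^JK$, and $\log d=o(K)$. Hence (15) yields

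$$\|\Delta_i^Q\|\le C_\Lambda w_n,\qquad|\langle g_k,\Delta_i^H\rangle|\le C_\Lambda w_n\|g_k\|,\qquad\|\Delta_1^H\|\le C\sqrt{2^JK/n}.$$

Condition also on part 1, and apply (15) in the direction of $\Delta_1^H$. This gives

$$|\langle\Delta_1^H,\Delta_2^H\rangle|\le C2^{J/2}w_n\|\Delta_1^H\|\le C2^J\sqrt{K\log d}/n\le Cs_n^2.$$

Thus, for large $n$,

$$\big|\langle\bar\xi_k^{(1)},\bar\xi_k^{(2)}\rangle-\|g_k\|^2\big|\le\|g_k\|^2/2+Cs_n^2.$$

If $\theta_k=0$, then $\|g_k\|=o(s_n)$ by (16), and $X_k$ is excluded when $C_2$ is large. Otherwise $\|g_k\|\ge c\|\theta_k\|-Cs_n$ by Lemma 1, and $X_k$ is included when $\rho_\theta/s_n$ is large. □

For the lower bounds, the $e_u$ are standard normal. Unless stated otherwise, the covariates are independent random signs, constant in time.

Cut $[0,1]$ into intervals $I$ by a grid of width $h\le1$ with a uniform random shift. We reveal the shift to the statistician. On each $I$ put $\epsilon=h^\alpha\xi_I$, where the $\xi_I$ are i.i.d. standard logistic or standard normal. Since $2\alpha\le1$,

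$$E\{\epsilon(t)-\epsilon(s)\}^2\le2\,\mathrm{Var}(\xi_I)\,h^{2\alpha}\min(1,|t-s|/h)\le2\,\mathrm{Var}(\xi_I)|t-s|^{2\alpha}.$$

So $\epsilon$ satisfies C3. When the intensity depends on $V$ only through $\eta$, let $P_\eta$ be the law of one subject's shift, visit times and responses, given $\eta$.

**Lemma 3** *Assume C5. Suppose that, for small $\|\eta\|_\infty$,*

$$\Big\|\frac{\mathrm dP_\eta}{\mathrm dP_0}-1-\dot L(\eta)\Big\|_{L_2(P_0)}\le C_\Lambda\|\eta\|_\infty^2,\qquad E_0\dot L(\eta)^2\le\mathcal I\|\eta\|^2,\tag{17}$$

*where $\dot L$ is linear and $\mathcal I>0$ is fixed. Suppose also that (3) holds whenever at most one coefficient is nonzero. If (17) holds for constant $\eta$, then (6) holds for $\rho_\beta^2\le(\log q)/(2n\mathcal I)$. If (17) holds for all bounded $\eta$, then (6) also holds for $\rho_\theta\le c\{\sqrt{\log p}/(n\mathcal I)\}^{2r/(4r+1)}$.*

*Proof* Compare the null law with alternatives $(k,\theta)$ in which only the $k$th coefficient is nonzero. Suppose that $\|\theta\|_\infty\le\rho$ and $n\rho^3\to0$. By (17), the $n$-sample likelihood ratios of two alternatives have inner product

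$$\big\{1+\mathbf 1(k=k')E_0[\dot L(\theta)\dot L(\theta')]+O(\rho^3)\big\}^n\le\{1+o(1)\}\exp\big\{n\mathbf 1(k=k')E_0[\dot L(\theta)\dot L(\theta')]\big\}.$$

It suffices to find a prior under which the mean of this quantity tends to one. The mixture then converges to the null law in total variation, which gives (6).

For constants, take $k$ uniform among the $q$ positions and $\theta\equiv\rho$ with $\rho^2=(\log q)/(2n\mathcal I)$. The mean is at most $\{1+o(1)\}(1+q^{-1/2})$.

For functions, take $k$ uniform among the $p$ positions and $\theta(t)=\rho\sum_{m=1}^{K'}\sigma_m\phi(K't-m+1)$. Here the $\sigma_m$ are independent signs, and $\phi\ne0$ is smooth, supported in $(0,1)$ and bounded by one. Choose

$$K'=\lceil(n\mathcal I/\sqrt{\log p})^{2/(4r+1)}\rceil,\qquad\rho=c(K')^{-r}.$$

For small $c\le1$, C1 and C3 hold and $\|\theta\|=\rho\|\phi\|$. Also $n\rho^3\to0$, since $r\ge1$. In the basis of bumps, the form $E_0[\dot L(\cdot)\dot L(\cdot)]$ has operator norm at most $\mathcal I/K'$. Averaging over the signs, with $\cosh x\le\mathrm e^{x^2/2}$, bounds the exponential for $k=k'$ by $\exp\{n^2\rho^4\mathcal I^2/(2K')\}\le p^{1/2}$. The mean is therefore at most $\{1+o(1)\}(1+p^{-1/2})$. □

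The next lemma builds visits that hide a constant shift.

**Lemma 4** *Let $L\ge1$ and $bh\le\min(\mathrm e^{-\kappa},1/5)$. Put $D=4(L+1)^2\mathrm e^{\kappa L}$ and $z_0=h^\alpha/(4D)$. With logistic $\xi_I$, there is an intensity $\zeta(t;z,U)\in[a,b]$ that is $(b-a)/z_0$-Lipschitz in $z$ and has the following property. For $Y=z+\epsilon$ and $|z|\le z_0$, the total variation distance between $P_z$ and $P_0$ is at most $b(bh)^L$. For fixed $h$ and $L$, (17) holds for constants with $\mathcal I=b(bh)^L/z_0^2$.*

*Proof* Let $\nu$ be the uniform law on $[a,b]$, with orthonormal Legendre polynomials $\mathsf p_j$. They satisfy $|\mathsf p_j|\le\sqrt{2j+1}$ on $[a,b]$ and $|\mathsf p_j(0)|\le\sqrt{2j+1}\,\mathrm e^{\kappa j}$. Hence $g_*(x)=\sum_{j\le L}\mathsf p_j(0)\mathsf p_j(x)$ satisfies

$$|g_*|\le D/4,\qquad\int x^mg_*\,\mathrm d\nu=\mathbf 1(m=0),\quad0\le m\le L.\tag{18}$$

Let $c_I=\int\mathrm e^{|I|x}g_*\,\mathrm d\nu$. Taylor's theorem gives $|c_I-1|\le(D/4)\mathrm e^{bh}(bh)^{L+1}/(L+1)!\le1/2$. Put $g_I=\mathrm e^{|I|x}g_*/c_I$. Then

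$$\int g_I\,\mathrm d\nu=1,\qquad|g_I|+1\le D,\qquad\int\mathrm e^{-|I|x}x^mg_I\,\mathrm d\nu=0,\quad1\le m\le L.\tag{19}$$

Let $f$ be the density of $\epsilon_I=h^\alpha\xi_I$, so that $|f'/f|\le h^{-\alpha}$. Truncate $z$ to $[-z_0,z_0]$ and put $w=1-f(\epsilon_I+z)/f(\epsilon_I)$. Then $|w|\le1/(2D)$ and $|\partial w/\partial z|\le2h^{-\alpha}$.

On $I$, let $\zeta$ be a constant $x_I$ with $\nu$-density $1+w(g_I-1)$. Generate it by applying the quantile function to an independent uniform variable included in $U$. This density is at least $1/2$, and its distribution function is $D$-Lipschitz in $w$. The quantile is thus $2(b-a)D$-Lipschitz in $w$, which gives the stated constant in $z$.

For $|z|\le z_0$, the pair $(x_I,y_I)$ with $y_I=z+\epsilon_I$ has density

$$f(y)+g_I(x)\{f(y-z)-f(y)\}\tag{20}$$

with respect to $\nu(\mathrm dx)\,\mathrm dy$. Given this pair, the law of the data in $I$ does not involve $z$. Under $P_0$, $x_I$ and $y_I$ are independent given those data. Their likelihood ratio is therefore

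$$1+E_0\{g_I(x_I)\mid N(I)\}\;E_0\Big\{\frac{f(y_I-z)}{f(y_I)}-1\ \Big|\ \text{responses in }I\Big\}.$$

The second factor vanishes if $N(I)=0$. By (19), the first vanishes if $1\le N(I)\le L$. Given the shift, the intervals are independent. So $P_z$ and $P_0$ agree except on the event that some $N(I)>L$. This event has probability at most $\sum_I(b|I|)^{L+1}\le b(bh)^L$.

Since $f'/f$ and $f''/f$ are bounded, the product of these likelihood ratios has a bounded second derivative in $z$. Its first derivative at zero is a sum of terms that are independent and centered given the shift. The term for $I$ is bounded by $Dh^{-\alpha}\le1/z_0$ and vanishes unless $N(I)>L$. This proves (17). □

*Proof of Theorem 2* We use three visit mechanisms.

*Constant coefficients.* For large $\Lambda$, apply Lemma 4 with $z=\langle\eta,1\rangle$,

$$h=\Lambda^{-1/(2\alpha)},\qquad L=\lfloor\kappa^{-1}(\tfrac12\log\Lambda-3\log\log\Lambda)\rfloor.$$

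Then $(b-a)/z_0\le C\Lambda/\log\Lambda\le\Lambda$, so (3) holds by Example 1. Moreover,

$$\log(1/\mathcal I)\ge\frac{(\log\Lambda)^2}{4\alpha\kappa}-C\log\Lambda\log\log\Lambda.$$

Lemma 3 and C5 give the bound for $\rho_\beta$.

*Coefficient functions.* Put $c_0=(a+b)/2$ and $c_1=(b-a)/2$. For $\Lambda\ge c_0$, take $h=(c_0/\Lambda)^{1/\alpha}$, normal $\xi_I$, and

$$\zeta(t)=c_0-c_1\sin\Big\{\frac{c_0\,\eta(t)\,\xi_I}{c_1h^\alpha}\Big\},\qquad t\in I.$$

If only $\theta_k$ is nonzero, then $\tau_k^2\le E\|\zeta-c_0\|^2\le\Lambda^2\|\theta_k\|^2$, and the other $\tau_j$ vanish.

Given $U$, the points $(t_u,Y_u)$ form a Poisson process. Let $\mu$ be its intensity measure at $\eta=0$. At $\eta$, the intensity is multiplied by

$$1+g=(\zeta/c_0)\exp\{\eta(y-\epsilon)-\eta^2/2\}.$$

Let $g_1=\eta\,(y-\epsilon-h^{-\alpha}\xi_I)$ and $\Xi=1+\max_I|\xi_I|$. For $\|\eta\|_\infty\le1$, Taylor's theorem gives

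$$\|g\|_{L^2(\mu)}\le\min(C,\,C_\Lambda\Xi\|\eta\|_\infty),\qquad\|g-g_1\|_{L^2(\mu)}\le C_\Lambda\Xi^2\|\eta\|_\infty^2.$$

The Poisson likelihood ratio $\exp(-\int g\,\mathrm d\mu)\prod_u\{1+g(t_u,Y_u)\}$ differs from $1+\sum_ug(t_u,Y_u)-\int g\,\mathrm d\mu$ by a variable with second moment $\mathrm e^x-1-x$, where $x=\|g\|_{L^2(\mu)}^2$. Conditional expectation given the data contracts $L_2$ norms. So the first bound in (17) holds with

$$\dot L(\eta)=E_0\Big\{\sum_ug_1(t_u,Y_u)-\int g_1\,\mathrm d\mu\ \Big|\ \text{data}\Big\}.$$

By normality, $m_I=E_0(h^{-\alpha}\xi_I\mid\text{data})=\sum_{t_u\in I}Y_u/\{1+N(I)h^{2\alpha}\}$. The contribution of $I$ to $\dot L(\eta)$ is thus

$$\sum_{t_u\in I}\eta(t_u)\{Y_u-(1+h^{2\alpha})m_I\}+c_0m_I\int_I\eta.$$

The sum vanishes when $N(I)\le1$. Given the visit times, $E_0m_I^2\le N(I)$ and $E_0Y_u^2\le2$. Given the shift, the second moment of the contribution is therefore at most

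$$CE_0\Big\{N(I)^2\,\mathbf 1(N(I)\ge2)\sum_{t_u\in I}\eta(t_u)^2\Big\}+C|I|^2\int_I\eta^2\le Ch\int_I\eta^2,$$

by the Mecke equation. The contributions are independent and centered given the shift. Hence (17) holds with $\mathcal I=Ch\asymp\Lambda^{-1/\alpha}$, and Lemma 3 gives the bound for $\rho_\theta$.

*Constant intensity.* Take $\zeta\equiv c_0$ and $\epsilon\equiv0$. The same expansion holds with $\dot L(\eta)=\sum_u\eta(t_u)Y_u$ and $\mathcal I=c_0$. This proves the last assertion of the theorem. After adjusting $c$ and $C$, it also covers the bounded range of $\Lambda\ge3$ omitted above. □

*Proof of Theorem 3* Apply Lemma 4 with

$$h=\exp\{-\sqrt{(\kappa/\alpha)\log n}\},\qquad L=\Big\lceil\frac{\log n+\log\log n}{\log\{1/(bh)\}}\Big\rceil.$$

Then $nb(bh)^L\to0$, and $\delta_n=z_0/\log n$ has the stated form.

Let $\eta_0$ and $z$ be functions of the covariates with $|z|\le z_0$. In the first of two models, $Y=\eta_0+\epsilon$ and the intensity is $\zeta(\cdot;0,U)$. In the second, $Y=\eta_0+z+\epsilon$ and the intensity is $\zeta(\cdot;z,U)$. Condition on the covariates and subtract $\eta_0$ from the responses. Lemma 4 shows that the two samples are within total variation distance $nb(bh)^L\to0$.

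In the first model all $\tau_k$ vanish. In each case below, $z$ is a function of $Z_1$ with $|z|\le2\delta_n$. So in the second model $\tau_{p+1}\le2(b-a)/\log n$, and all other $\tau_k$ vanish.

For (i), take $\eta_0=Z_1/2$ and $z=\delta_nZ_1$. Both models satisfy C1–C4 for large $n$, and their values of $\beta_1$ differ by $\delta_n$.

For (ii), take $\eta_0=\delta_nZ_1$ and $z=-\delta_nZ_1$. The supports differ, and the relaxed form of (3) holds for large $n$.

For (iii), let $Z_1$ be uniform on $[-\sqrt3,\sqrt3]$ and put $Z_2=2|Z_1|-\sqrt3$. These variables are centered and uncorrelated, with unit variance. Take $\eta_0=Z_1/2+\delta_nZ_2$ and $z=-\delta_nZ_2$. The supports differ, and for large $n$ every condition holds except the independence in C2.

In each case, the error probabilities under the two models sum to at least $1-o(1)$. □

*Proof of Proposition 1* Repeat the construction in Lemma 4 with the single interval $[0,1]$, with $h=1$, and with $g_*$ in place of $g_I$. Take $z=\beta_1Z_1$, where $\beta_1$ is $0$ or $z_0=1/(4D)$. The Lipschitz constant is $(b-a)/z_0\le\Lambda$, and (20) still holds.

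By the Mecke equation, given $V$, the mean of a sum over $m$-tuples is the integral against (20) of $x^m$ times a function of $(y,V)$. By (18), the term containing $z$ integrates to zero for $1\le m\le L$. □
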